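\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xt}{\tilde{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}

\title{How Sensitive are Convex Gradient Flows\\ to Cumulative Perturbations?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharifnassab and Golestani constructed convex functions of three variables whose (sub)gradient flows have unbounded sensitivity to cumulative perturbations. We show that this already happens in the plane, that it is generic, and how large the effect is.

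As our main result, for $n\ge2$ and $0\le\mu<L$, we find the exact worst-case deviation for smooth potentials on $\R^n$ with Hessian between $\mu I$ and $LI$. A Baire-generic potential in this class attains the worst case for all perturbation sizes $\eps$ and all horizons $T$ simultaneously, the supremum being taken over all initial points. For $\mu=0$ the deviation is asymptotic to $\eps\sqrt{LT/2}$. For $\mu>0$ the best time-uniform constant is $1+(L+\mu)/(2\sqrt{L\mu})$.

We also give a Lipschitz piecewise linear convex function on the plane, with infinitely many pieces, that reaches the largest possible order $\sqrt{\eps T}$ along a sequence of horizons. For convex polynomials of degree $d\ge4$ we prove a time-uniform bound $O(\eps^{2/(d-1)})$ as $\eps\to0$, with a sharp exponent. It holds for bounded sets of initial points in every dimension, and for all initial points in the plane. In $\R^3$ there is a convex polynomial whose worst-case deviation over all initial points is infinite for every $\eps>0$ and $T>0$.
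\end{abstract}

\section{Introduction}
Let $\Phi$ be a convex function on $\R^n$. We compare its gradient flow with a disturbed copy started at the same point,
\[
\dot x(t)=-\nabla\Phi(x(t)),\qquad \tfrac{d}{dt}\xt(t)=-\nabla\Phi(\xt(t))+\dot U(t),\qquad U(0)=0 .
\]
Convexity bounds the distance between the two by the total variation of $U$. When the disturbance oscillates, the supremum of $|U|$ is much smaller than its variation, and one would like to have
\begin{equation}\label{eq:bs}
|\xt(t)-x(t)|\le C\,\sup_{\tau\le t}|U(\tau)|
\end{equation}
with $C$ depending only on $\Phi$. This property is called \emph{bounded sensitivity} to cumulative perturbations.

Sharifnassab, Tsitsiklis and Golestani \cite{STG} proved \eqref{eq:bs} when $\Phi$ is a maximum of finitely many affine functions. The main result of Sharifnassab and Golestani \cite[Theorems 3 and 4]{SG} is that \eqref{eq:bs} fails for a certain strictly convex function of three variables with rotating level sets, and for a piecewise linear approximation of it. Those theorems give no rate and no bound on the derivatives of the potential, and they do not cover the plane. We know of no later work that settles these points.

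In this paper we replace the existence statement by sharp estimates. Write $S_\Phi(\eps,T)$ for the largest deviation that a perturbation with $|U|\le\eps$ can cause by time $T$, over all initial points. For every $n\ge2$ we compute the maximum of $S_\Phi(\eps,T)$ over smooth potentials with $\mu I\preceq\nabla^2\Phi\preceq LI$, where $0\le\mu<L$. We then show that a generic such potential attains the maximum for every $\eps$ and $T$. In particular, a generic smooth convex function with $L$-Lipschitz gradient satisfies
\begin{equation}\label{eq:mu0}
S_\Phi(\eps,T)=\eps\left(1+\sqrt{\frac{LT}{2}+\frac14-\frac{\ln2}{2}}\,\right)
\qquad\text{for all }\eps>0,\ T\ge\frac{\ln 2}{L}.
\end{equation}
Dimension two is optimal, since \eqref{eq:bs} holds on the line with $C=2$.

We also treat two classes that a genericity statement does not reach. For Lipschitz piecewise linear potentials we give a planar example with the largest possible order of growth. For convex polynomials we show that \eqref{eq:bs} fails for a planar quartic, and we find the sharp H\"older exponent that replaces it for small perturbations and bounded sets of initial points. The restriction on initial points can be removed in the plane, but not in $\R^3$.

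Several neighbouring lines of work measure other quantities. Input-to-state stability of gradient flows \cite{Son} and reproducibility of optimization methods \cite{Ahn} concern gradient errors, which correspond to $\dot U$ rather than $U$. The three-dimensional example with a rotating Hessian in \cite{VSSK} concerns the dependence of mirror descent on its initial point. Closer to us, it is known that shaking a trajectory across a valley makes it drift along the valley \cite{Orv,SSP}; our explicit examples use this mechanism. We also borrow an estimate of Tanaka \cite{Tan}, the convex sets that Dupuis and Ishii \cite{DI} used for the Skorokhod problem, and the idea of building extremal potentials by interpolation, familiar from performance estimation \cite{THG}.

Section~\ref{sec:pre} contains definitions and tools. The results are stated in Sections~\ref{sec:smooth}--\ref{sec:poly} and proved in Sections~\ref{sec:p1}--\ref{sec:p3}, with one lemma deferred to the appendix. Section~\ref{sec:disc} lists open problems.

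\section{Preliminaries}\label{sec:pre}
We write $|\cdot|$ for the Euclidean norm and for the operator norm. The first definition follows \cite{SG}.

\begin{definition}[Perturbed trajectories]
Let $\Phi:\R^n\to\R$ be convex. A \emph{perturbation} is a right-continuous function $U:[0,\infty)\to\R^n$ with $U(0)=0$. A corresponding \emph{perturbed trajectory} from $x_0$ is a function $\xt$ such that, for some locally integrable $\tilde\zeta$,
\[
\xt(t)=x_0+\int_0^t\tilde\zeta(\tau)\,d\tau+U(t),\qquad \tilde\zeta(t)\in-\partial\Phi(\xt(t)).
\]
For $U=0$ we call it \emph{unperturbed}, and denote it by $x$ and its drift by $\zeta$.
\end{definition}

\begin{definition}[Worst-case deviation]
For $\eps>0$, $T\in(0,\infty]$ and $X\subseteq\R^n$, let $S_\Phi(\eps,T;X)$ be the supremum of $|\xt(t)-x(t)|$ over all finite $t\le T$, all common initial points $x_0\in X$, and all perturbations with $|U|\le\eps$ on $[0,t]$. We omit $X$ when $X=\R^n$.
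\end{definition}

Thus \eqref{eq:bs} says that $S_\Phi(\eps,\infty)\le C\eps$ for all $\eps>0$. Throughout, we put
\[
w=\xt-U-x .
\]
This function is locally absolutely continuous, with $w(0)=0$ and $\dot w=\tilde\zeta-\zeta$. If $\Phi$ is $C^2$, then
\begin{equation}\label{eq:w}
\dot w=-\bar H(t)(w+U),\qquad \bar H(t)=\int_0^1\nabla^2\Phi\big(x+\theta(w+U)\big)\,d\theta .
\end{equation}
If $n=1$ and $|w|>\eps$, then $\xt-x$ has the sign of $w$, so monotonicity of $\partial\Phi$ gives $w\dot w\le0$. Hence $S_\Phi(\eps,\infty)\le2\eps$ for every convex function on the line.

The next lemma is classical averaging. It plays the role that spread systems play in \cite{SG}.

\begin{lemma}[Averaging]\label{lem:avg}
Let $\Phi$ be convex and $C^2$, let $|h|\le\eps$ and $T<\infty$, and let $z$ solve
\[
\dot z=-\tfrac12\big(\nabla\Phi(z+h)+\nabla\Phi(z-h)\big),\qquad z(0)=x_0,
\]
on $[0,T]$. Then $S_\Phi(\eps,T;\{x_0\})\ge|z(T)-x(T)|$.
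\end{lemma}
\begin{proof}
Let $U_N$ vanish outside $[1/N,T)$, and alternate there between $h$ and $-h$ on intervals of length $1/N$. Then $z(t)-x_0+\int_0^t\nabla\Phi(z+U_N)\to0$ uniformly on $[0,T]$. By Gronwall's inequality, the perturbed trajectories satisfy $\xt_N-U_N\to z$ uniformly. Finally, $U_N(T)=0$.
\end{proof}

We use two published results. The first is due to Wells and Le Gruyer; see \cite[Proposition 3.2 and Theorem 3.4]{ALM}.

\begin{lemma}[Extension]\label{lem:wells}
Let $E\subseteq\R^n$, $f:E\to\R$, $F:E\to\R^n$ and $M>0$. There is a function on $\R^n$ with $M$-Lipschitz gradient, whose value and gradient on $E$ are $f$ and $F$, if and only if for all $p,q\in E$,
\begin{equation}\label{eq:wells}
f(q)-f(p)-\tfrac12\ip{F(p)+F(q)}{q-p}\le\frac M4|q-p|^2-\frac1{4M}|F(q)-F(p)|^2 .
\end{equation}
\end{lemma}

The second is due to Freidlin and to Phillips and Sarason; see \cite[Theorem 5.2.3]{SV}. The local form below follows from the global one by multiplying by a cutoff.

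\begin{lemma}[Square roots]\label{lem:sqrt}
If $H$ is a $C^2$ map from $\R^n$ to the positive semidefinite matrices, then $H^{1/2}$ is Lipschitz on bounded sets.
\end{lemma}

\section{Sensitivity of Smooth Convex Systems}\label{sec:smooth}
Fix $0\le\mu<L$ and put $a=(L+\mu)/2$ and $b=(L-\mu)/2$. Let
\[
\F=\{\Phi\in C^\infty(\R^n):\ \mu I\preceq\nabla^2\Phi\preceq LI\}=\{\Phi\in C^\infty(\R^n):\ |\nabla^2\Phi-aI|\le b\},
\]
with the topology of locally uniform convergence of all derivatives. This space is completely metrizable. With $t_0=L^{-1}\ln(L/b)$ and $k=\mu L/a$, define
\begin{equation}\label{eq:rho}
\rho(t)=\begin{cases}
1-e^{-Lt}, & 0\le t\le t_0,\\[2pt]
\Big(\dfrac{a^2}{L^2}\,e^{-k(t-t_0)}+a\displaystyle\int_0^{t-t_0}e^{-ks}\,ds\Big)^{1/2}, & t\ge t_0 .
\end{cases}
\end{equation}
This function is increasing. Its limit $\rho(\infty)$ equals $(L+\mu)/(2\sqrt{L\mu})$ if $\mu>0$, and is infinite if $\mu=0$.

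\begin{theorem}[Exact sensitivity]\label{th:main}
Let $n\ge2$ and $0\le\mu<L$.
\begin{enumerate}
\item[(a)] Every $\Phi\in\F$ satisfies $S_\Phi(\eps,T)\le(1+\rho(T))\,\eps$ for all $\eps>0$ and $T\in(0,\infty]$.
\item[(b)] There is a dense $G_\delta$ subset of $\F$ whose members have an everywhere positive definite Hessian and satisfy
\[
S_\Phi(\eps,T)=(1+\rho(T))\,\eps\qquad\text{for all }\eps>0\text{ and }T\in(0,\infty].
\]
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:p1}. For $\mu=0$ we obtain \eqref{eq:mu0}, so a generic potential has $S_\Phi(\eps,\infty)=\infty$ however small $\eps$ is. For $\mu>0$ the best constant in \eqref{eq:bs} is generically $1+(L+\mu)/(2\sqrt{L\mu})$. This is a nonlinear effect: convex quadratics satisfy \eqref{eq:bs} with $C=n+1$, whatever their condition number \cite[Theorem 2]{SG}.

The upper bound comes from maximizing the growth of $|w|$ in \eqref{eq:w} over $\bar H$ and $U$ at each instant. The difficulty is to realize the maximizing matrices as Hessians of one planar function along one of its own trajectories. We switch rapidly between a maximizing matrix and its mirror image. This keeps the trajectory almost straight, and makes the prescribed data compatible with Lemma~\ref{lem:wells}.

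A slower divergence can be seen in closed form.

\begin{example}
The function $\Phi(x)=\sqrt{1+|x|^2}-x_1$ on $\R^2$ is analytic and strictly convex, with bounded gradient and Hessian. In Lemma~\ref{lem:avg} take $x_0=0$ and $h=(0,\eps)$. Then $z=(s,0)$, where $\dot s=1-s/\sqrt{1+\eps^2+s^2}$, so $s(t)^3\sim\frac32(1+\eps^2)t$. The unperturbed trajectory is the case $\eps=0$. Hence, for each $\eps>0$, the deviation $S_\Phi(\eps,T;\{0\})$ grows at least like $T^{1/3}$.
\end{example}

\section{Sensitivity of Piecewise Linear Convex Systems}\label{sec:pl}
For nonsmooth potentials we assume a bound on the subgradients instead.

\begin{theorem}\label{th:pl}
\begin{enumerate}
\item[(a)] If $\Phi$ is convex and $K$-Lipschitz on $\R^n$, then $S_\Phi(\eps,T)\le\eps+2\sqrt{K\eps T}$.
\item[(b)] There is a $\sqrt2$-Lipschitz piecewise linear convex function $\Psi$ on $\R^2$, with finitely many pieces in each bounded set, such that
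\[
\limsup_{T\to\infty}\frac{S_\Psi(\eps,T)}{\sqrt{\eps T}}\ge\frac1{\sqrt2}\qquad\text{for every }\eps>0 .
\]
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:p2}. Part (a) is Tanaka's argument \cite{Tan}. It shows that part (b), which strengthens \cite[Theorem 4]{SG}, has the optimal order in both $\eps$ and $T$.

\section{Sensitivity of Polynomial Convex Systems}\label{sec:poly}
A convex polynomial of degree at most three is quadratic. Then \eqref{eq:w} is a linear system with a constant symmetric matrix, and the sensitivity is bounded by \cite[Theorem 2]{SG}. In higher degree the answer depends on the dimension.

\begin{theorem}\label{th:poly}
\begin{enumerate}
\item[(a)] Let $p$ be a convex polynomial of degree $d\ge4$ on $\R^n$, and let $X$ be bounded. Then
\[
S_p(\eps,\infty;X)=O\big(\eps^{2/(d-1)}\big)\qquad\text{as }\eps\to0,
\]
with a constant depending on $p$ and $X$. If $n=2$, this also holds for $X=\R^2$.
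\item[(b)] For every even $d\ge4$, the polynomial
\[
p_d(s,y)=\big(12+(s-1)^2\big)y^2+2(s^2+y^2)^{d/2}
\]
is strictly convex, and $S_{p_d}(\eps,\infty;\{0\})\ge d^{-1}2^{-d/2-1}\eps^{2/(d-1)}$ for $0<\eps\le1$.
\item[(c)] The polynomial
\[
p(x)=3\big(x_1^6+x_2^8+x_3^{24}\big)^3+x_1^{10}x_2^{10}x_3^2
\]
is convex on $\R^3$, and $S_p(\eps,T)=\infty$ for all $\eps>0$ and $T>0$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:p3}. The quartic $p_4$ has unbounded sensitivity, and both its degree and its number of variables are the smallest possible. By part (a), three variables are necessary in part (c).

\section{Proof of Theorem~\ref{th:main}}\label{sec:p1}
\subsection{The upper bound}
The function $\rho$ solves $\dot\rho=g(\rho)$, $\rho(0)=0$, where $g$ is the locally Lipschitz function
\[
g(r)=L(1-r)\quad(0\le r\le a/L),\qquad g(r)=\frac a{2r}-\frac{\mu Lr}{2a}\quad(r\ge a/L).
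\]
We claim that, for $r>0$,
\begin{equation}\label{eq:max}
\max_{|u|\le1}\big\{-a(r+u_1)+b\,|re_1+u|\big\}\le g(r),\qquad\text{with equality if }\mu r\le a .
\end{equation}
The expression is convex in $u$, so we may take $|u|=1$. Then $q=|re_1+u|$ ranges over $[\,|r-1|,r+1]$, and the expression equals $bq-a(q^2+r^2-1)/(2r)$. This concave function of $q$ is largest at $q=br/a$, where its value is $a/(2r)-\mu Lr/(2a)$. That point is admissible exactly when $r\ge a/L$ and $\mu r\le a$. For $r<a/L$ the constrained maximum is at $q=1-r$ and equals $L(1-r)$. This proves \eqref{eq:max}.

Since $|\bar H-aI|\le b$, equations \eqref{eq:w} and \eqref{eq:max} show that $r=|w|/\eps$ satisfies $\dot r\le g(r)$ almost everywhere. By comparison $|w(t)|\le\eps\rho(t)$. As $\xt-x=w+U$, part (a) follows.

\subsection{An almost extremal linearized system}
\begin{lemma}\label{lem:gadget}
Let $0<T<\infty$ and $\delta>0$. There exist $b_*<b$ and $G\in C^\infty(\R^n)$ with
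\[
|\nabla^2G-aI|\le b_*,\qquad G(0)=0,\qquad\nabla G(0)=0,
\]
an unperturbed trajectory $x$ of $G$ that avoids the origin, and a continuous $u$ with $|u|\le1$ and $u(0)=0$, such that the solution of
\begin{equation}\label{eq:lin}
\dot\xi=-\nabla^2G(x(t))\,(\xi+u),\qquad\xi(0)=0,
\end{equation}
satisfies $|\xi(T)+u(T)|>1+\rho(T)-\delta$.
\end{lemma}

\begin{proof}
It suffices to treat $n=2$, since we can add $\frac a2\sum_{i\ge3}x_i^2$. We may assume $\delta<\rho(T)$.

\emph{Step 1: a scalar equation.} Consider
\begin{equation}\label{eq:scalar}
\dot r=-(a-\beta\cos\alpha)(r+u_1)+m\beta u_2\sin\alpha,\qquad r(0)=0 .
\end{equation}
Take $\beta=b$ and $m=1$. Let $u(t)$ be the maximizer in \eqref{eq:max} at $r=\rho(t)$ with $u_2\ge0$, and let $\alpha(t)$ be the polar angle of $\rho(t)e_1+u(t)$. Since $\mu\rho\le a$, the solution of \eqref{eq:scalar} is then $\rho$.

The solution of a linear equation depends continuously on its coefficients in $L^1(0,T)$. We can therefore fix $\beta\in(0,b)$, smooth functions $\alpha,u$ on $\R$ with $|u|\le1$, and a smooth periodic function $P$ with $|P''|\le1$, such that
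\[
r(T)>\rho(T)-\delta\qquad\text{when $m$ is the mean value of }(P'')^2 .
\]
Here $P''$ is a smoothed square wave, so that $m$ is close to $1$.

\emph{Step 2: a potential on a thin strip.} Let $s(t)$ solve $\ddot s=-(a-\beta\cos\alpha)\dot s$ with $s(0)=0$ and $\dot s(0)=1$. Then $\dot s>0$. On $J=s([-1,T+1])$ define smooth functions by
\[
v(s(t))=\dot s(t),\qquad c(s(t))=\beta\cos\alpha(t),\qquad\sigma(s(t))=\beta\sin\alpha(t).
\]
Let $A'=-v$, so that $A''=a-c$. For large $N$, put $B_N(s)=N^{-2}\sigma(s)P(Ns)$ and
\[
G_N(s,y)=A(s)-B_N'(s)\,y+\tfrac12\big(a+c(s)\big)y^2\qquad\text{on }E_N=J\times[-N^{-3/2},N^{-3/2}].
\]
We have $B_N=O(N^{-2})$, $B_N'=O(N^{-1})$, $B_N''=\sigma P''(Ns)+O(N^{-1})$ and $B_N'''=O(N)$. Hence $\psi_N=G_N-\frac a2|\cdot|^2$ satisfies, uniformly on $E_N$,
\begin{equation}\label{eq:hess}
\nabla^2\psi_N=-\begin{pmatrix}c(s)&\sigma(s)P''(Ns)\\ \sigma(s)P''(Ns)&-c(s)\end{pmatrix}+O(N^{-1/2}).
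\end{equation}
The displayed matrix has norm at most $\beta$.

\emph{Step 3: extension to the plane.} Fix $b_*\in(\beta,b)$. We check \eqref{eq:wells} for $(\psi_N,\nabla\psi_N)$ on $E_N$, with $M=b_*$ and $N$ large. By \eqref{eq:hess} and convexity of $E_N$, the right side is at least $\gamma|q-p|^2$, where $\gamma=(b_*^2-\beta^2)/(8b_*)$. The left side equals
\[
|q-p|^2\int_0^1(\tfrac12-\theta)\,\kappa(\theta)\,d\theta,\qquad
\kappa(\theta)=\ip{\nabla^2\psi_N(p+\theta(q-p))\,\omega}{\omega},\quad\omega=\frac{q-p}{|q-p|}.
\]
So it is enough that the oscillation of $\kappa$ be at most $\gamma$. Let $\ell>0$ be small.
\begin{itemize}
\item If $|q-p|\le N^{-5/4}$, the oscillation is $O(N^{-1/4})$ by \eqref{eq:hess}.
\item If $N^{-5/4}\le|q-p|\le\ell$, then $\omega_2=O(N^{-1/4})$. Thus $\kappa=-c+O(N^{-1/4})$ along the segment, and the oscillation is $O(\ell+N^{-1/4})$.
\end{itemize}
Fix $\ell$ so small that both bounds are below $\gamma$ for large $N$.

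It remains to treat $|q-p|\ge\ell$. On $E_N$, the pair $(\psi_N,\nabla\psi_N)$ differs by $o(1)$ from the value and gradient of $\psi(s,y)=A(s)-as^2/2$. Since $|A''-a|\le\beta$, the function $\psi$ extends to the plane with a $\beta$-Lipschitz gradient, and so satisfies \eqref{eq:wells} with $M=\beta$. With $M=b_*$ it therefore has slack at least $(b_*-\beta)\ell^2/4$, which absorbs the error.

By Lemma~\ref{lem:wells}, $G_N$ extends to $\R^2$ in such a way that $G_N-\frac a2|\cdot|^2$ has a $b_*$-Lipschitz gradient.

\emph{Step 4: the trajectory.} Let $(s_N,y_N)$ be the unperturbed trajectory of $G_N$ from $(0,0)$. While it lies in $E_N$,
\[
\dot s_N=v(s_N)+O(|y_N|),\qquad \dot y_N=B_N'(s_N)-\big(a+c(s_N)\big)y_N .
\]
Put $Y=y_N-B_N(s_N)/v(s_N)$. The terms $B_N'(s_N)$ cancel in $\dot Y$, leaving $\dot Y=O(|Y|+N^{-2})$. Also $Y(0)=O(N^{-2})$. Gronwall's inequality gives $y_N=O(N^{-2})$, and then $s_N-s=O(N^{-2})$. So for large $N$ the trajectory stays in the interior of $E_N$ throughout $[0,T]$.

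Put $\pi_N(t)=P''(Ns(t))$. By \eqref{eq:hess}, the Hessian of $G_N$ along the trajectory is
\[
H_N(t)=\begin{pmatrix}a-\beta\cos\alpha&-\beta\pi_N\sin\alpha\\-\beta\pi_N\sin\alpha&a+\beta\cos\alpha\end{pmatrix}+O(N^{-1/2}).
\]

\emph{Step 5: the perturbation.} Take $u^N=(u_1,\pi_Nu_2)$, so that $|u^N|\le1$. In the weak-$*$ topology of $L^\infty(0,T)$ we have $\pi_N\to0$ and $\pi_N^2\to m$. Consequently, in the same sense,
\[
H_N\to\operatorname{diag}(a-\beta\cos\alpha,\ a+\beta\cos\alpha),\qquad
H_Nu^N\to\big((a-\beta\cos\alpha)u_1-m\beta u_2\sin\alpha,\ 0\big).
\]
The solutions of $\dot\xi=-H_N(\xi+u^N)$, $\xi(0)=0$, are uniformly Lipschitz. Every uniform limit solves the limiting equation, and so equals $(r,0)$ with $r$ given by \eqref{eq:scalar}. Fix $N$ such that $|\xi(T)|>\rho(T)-\delta$.

Modify $u^N$ on two short intervals so that it starts at $0$ and ends at the unit vector $\xi(T)/|\xi(T)|$. This changes $\xi$ arbitrarily little, and gives the required strict inequality.

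Finally, mollify $G_N$. This preserves the Hessian bounds, and the mollifications converge in $C^2$ near the trajectory, so the strict inequality persists. The resulting $G$ is strongly convex, because $b_*<a$. Translate its minimizer to the origin and subtract its minimum value. The trajectory is not constant, so it avoids the origin.
\end{proof}

\subsection{Genericity}
For finite $\eps,T,\delta>0$, let
\[
\mathcal O(\eps,T,\delta)=\{\Phi\in\F:\ S_\Phi(\eps,T)>(1+\rho(T)-\delta)\eps\}.
\]
For a fixed initial point and perturbation, both trajectories depend continuously on $\Phi$. So this set is open. We show that it is dense.

Let $\Phi_0\in\F$. After taking a convex combination with $\frac a2|x|^2$, we may assume $\sup|\nabla^2\Phi_0-aI|<b$. Take $G,x,u,b_*$ from Lemma~\ref{lem:gadget}, and enlarge $b_*<b$ so that it also bounds $|\nabla^2\Phi_0-aI|$.

The function $G_M=M^2G(\cdot/M)$ has the same Hessian bounds as $G$, and has the unperturbed trajectory $Mx(t)$. Its trajectory under the perturbation $\eps u$ is $M$ times the trajectory of $G$ under $(\eps/M)u$. By differentiable dependence on parameters, it equals
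\begin{equation}\label{eq:scale}
Mx(t)+\eps\big(\xi(t)+u(t)\big)+o(1)\qquad\text{as }M\to\infty,
\end{equation}
uniformly on $[0,T]$, where $\xi$ solves \eqref{eq:lin}.

Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $R\ge1$ put
\[
\chi(z)=\chi_0\big(R^{-1}\ln|z|\big),\qquad\Phi=\chi\Phi_0+(1-\chi)G_M .
\]
On $|z|\ge1$, the difference $\Delta=\Phi_0-G_M$ satisfies $|\Delta|\le C|z|^2$ and $|\nabla\Delta|\le C|z|$, with $C$ independent of $M$. Also $|\nabla\chi|\le C/(R|z|)$ and $|\nabla^2\chi|\le C/(R|z|^2)$. Therefore
\[
|\nabla^2\Phi-aI|\le b_*+2|\nabla\chi|\,|\nabla\Delta|+|\Delta|\,|\nabla^2\chi|\le b_*+C'/R ,
\]
and $\Phi\in\F$ for all large $R$, whatever $M$ is.

Given $R$, choose $M$ so large that both trajectories stay in $|z|>e^{2R}$ during $[0,T]$. There $\Phi=G_M$, so \eqref{eq:scale} gives $\Phi\in\mathcal O(\eps,T,\delta)$ for large $M$. Since $\Phi=\Phi_0$ on $|z|\le e^R$ and $R$ is arbitrarily large, density follows.

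For each integer $j\ge1$, the potentials with positive definite Hessian on $\{|z|\le j\}$ also form an open dense set. Intersect these sets and the sets $\mathcal O(\eps,T,\delta)$ with rational parameters. By Baire's theorem the intersection is a dense $G_\delta$. Its members attain the bound of part (a) at all rational $\eps$ and $T$. Since $S_\Phi$ is nondecreasing in both arguments and $\rho$ is continuous, they attain it everywhere. \qed

\section{Proof of Theorem~\ref{th:pl}}\label{sec:p2}
For part (a), monotonicity of $\partial\Phi$ gives $\ip{w+U}{\tilde\zeta-\zeta}\le0$. Hence
\[
\tfrac{d}{dt}|w|^2\le-2\ip{U}{\tilde\zeta-\zeta}\le4K\eps,
\]
and the bound follows by integration.

For part (b), let $h_1,h_2,\dots$ list the positive rationals, each infinitely often. Divide $[0,\infty)$ into consecutive intervals $I_1,I_2,\dots$, where $I_j$ has length $2^jh_k$ for $j\in\{2k-1,2k\}$. Define continuous functions $\varphi,\psi$ by $\varphi(s)=\psi(s)=-s$ for $s\le0$, and on $I_j$ by
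\[
(\varphi',\psi')=\begin{cases}(-2^{-j},\,-2^{1-j}),&j\text{ odd},\\(-2^{1-j},\,-2^{-j}),&j\text{ even}.\end{cases}
\]
Both functions are convex. The difference $\varphi-\psi$ rises from $0$ to $h_k$ on $I_{2k-1}$ and returns to $0$ on $I_{2k}$. Put
\[
\Psi(s,y)=\max\{\varphi(s),\ \psi(s)+|y|\}.
\]
This function is convex and $\sqrt2$-Lipschitz, and has finitely many pieces in each bounded set.

Fix a rational $h\in(0,\eps)$ and an index $k$ with $h_k=h$. Let $j=2k-1$, let $s_0$ be the left endpoint of $I_j$, and let $T_k=2^{2j-1}h$. On the axis $y=0$ the maximum is attained by $\varphi$. So $x(t)=(s_0+2^{-j}t,\,0)$ is the unperturbed trajectory from $(s_0,0)$ on $[0,T_k]$.

Take a small $\eta\in(0,\eps-h)$. Let $\xt=x$ on $[0,\eta)$, and let
\[
\xt(t)=\big(s_0+2^{-j}\eta+2^{1-j}(t-\eta),\ \pm h\big)\qquad\text{for }\eta\le t\le T_k,
\]
with the sign alternating on half-open intervals of length $\eta$. The first coordinate stays in $I_j$, so the maximum is attained by $\psi+|y|$, and $(2^{1-j},\mp1)$ is an admissible drift. The corresponding perturbation is vertical and has size at most $h+\eta<\eps$.

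The deviation at time $T_k$ is at least $2^{-j}(T_k-\eta)$. Letting $\eta\to0$ gives
\[
S_\Psi(\eps,T_k)\ge2^{j-1}h=\sqrt{hT_k/2}.
\]
Now let $k\to\infty$ through the indices with $h_k=h$, and then let $h\uparrow\eps$. \qed

\section{Proof of Theorem~\ref{th:poly}}\label{sec:p3}
\subsection{Part (a): bounded sets of initial points}
Let $\mathcal N$ be the common kernel of the matrices $\nabla^2p(x)$. Then $p$ is the sum of a linear function and a polynomial on $\mathcal N^\perp$, and $w$ stays in $\mathcal N^\perp$. By projecting, we may assume $\mathcal N=\{0\}$.

Then $p$ is not affine on any line, because a convex function that is affine on one line is affine on all parallel lines. So $p$ tends to infinity along every ray, and its sublevel sets are bounded. We normalize so that $\min p=p(0)=0$. Below, $c$ and $C$ are positive constants that may depend on $p$ and on the bounded sets involved.

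For a unit vector $\omega$, the polynomial $\tau\mapsto\ip{\nabla^2p(x+\tau\omega)\omega}{\omega}$ is nonnegative, nonzero, and of degree at most $d-2$. By compactness, the largest modulus of its coefficients is bounded below for $x$ in a bounded set. All norms on polynomials of degree at most $d-2$ are equivalent. Hence, for $x$ and $\nu$ in bounded sets,
\begin{equation}\label{eq:D}
D(x,\nu):=\int_0^1\ip{\nabla^2p(x+\theta\nu)\nu}{\nu}\,d\theta\ \ge\ c\max\big\{|\nu|^d,\ \ip{\nabla^2p(x)\nu}{\nu}\big\}.
\end{equation}
In particular, on bounded sets $p(x)\ge c|x|^d$, and so $|\nabla p(x)|\ge p(x)/|x|\ge c\,p(x)^{1-1/d}$. Thus $|\dot x|\le-C\frac d{dt}p(x)^{1/d}$, and the trajectories starting in a bounded set have uniformly bounded length.

The first assertion of part (a) follows from the next lemma, in which we allow $w(0)\ne0$.

\begin{lemma}\label{lem:local}
Let $X$ be bounded and $C_0>0$. Suppose that $x(0)\in X$, $|U|\le\eps$, $|w(0)|\le C_0\eps$, and that $w$ solves \eqref{eq:w} with $\Phi=p$. If $\eps$ is small enough in terms of $p,X,C_0$, then $|w(t)|\le C\eps^{2/(d-1)}$ for all $t\ge0$.
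\end{lemma}

\begin{proof}
Put $r=\eps^{2/(d-1)}$. Since $d\ge4$, we have $\eps\le r^{3/2}\le r$. Let $H=H_t=\nabla^2p(x(t))$, and let $Q_t$ be the compact convex set with support function
\[
h_t(\xi)=\int_0^{1/r}|H_te^{-sH_t}\xi|\,ds .
\]
Expanding in eigenvectors gives $h_t(\xi)\le n|\xi|$. So $Q_t$ contains $0$ and lies in the ball of radius $n$.

We first bound the speed of $Q_t$. The function $\lambda\mapsto\lambda^2e^{-s\lambda^2}$ has Lipschitz constant $O(s^{-1/2})$. It has the same constant as a map on symmetric matrices with the Frobenius norm, as one sees by computing entries between the two eigenbases. Apply this to $H_t^{1/2}$, use Lemma~\ref{lem:sqrt}, and integrate in $s$. The Hausdorff distance between $Q_t$ and $Q_{t'}$ is then at most $Cr^{-1/2}|x(t)-x(t')|$.

Let $\pi$ be the point of $\eps Q_t$ nearest to $w$, and put $\nu=w-\pi$ and $\delta=|\nu|$. Since $\eps r^{-1/2}\le r$, at almost every time with $\delta>0$ we have
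\begin{equation}\label{eq:delta}
\dot\delta\le\ip{\nu}{\dot w}/\delta+Cr|\dot x| .
\end{equation}
Assume $\delta\le1$. Write $V=\pi+U$, so that $|V|\le(n+1)\eps$, and write $D=D(x,\nu)$. Since $\dot w=\nabla p(x)-\nabla p(x+\nu+V)$, Taylor's formula at $x+\nu$ gives
\begin{equation}\label{eq:taylor}
-\ip{\nu}{\dot w}=D+\ip{H\nu}{V}+\ip{(\nabla^2p(x+\nu)-H)\nu}{V}+O(\eps^2\delta).
\end{equation}

To estimate the third term, let $q(z)=\ip{\nabla^2p(z)\nu}{\nu}$. Lemma~\ref{lem:sqrt} shows that $\sqrt q$ is $C\delta$-Lipschitz on bounded sets, so $|\nabla q|\le C\delta\sqrt q$. By the symmetry of third derivatives, the third term equals $\int_0^1\ip{\nabla q(x+\theta\nu)}{V}\,d\theta$. Its absolute value is therefore at most $C\eps\delta\sqrt D$.

For the second term, note that $\ip{\pi}{e^{-\tau H}\nu}\le\eps h_t(e^{-\tau H}\nu)$ for $\tau\ge0$, with equality at $\tau=0$. Differentiating at $\tau=0$ gives
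\[
\ip{\pi}{H\nu}\ge\eps\big(|H\nu|-|He^{-H/r}\nu|\big).
\]
Now use $|U|\le\eps$, the inequality $\lambda^2e^{-2\lambda/r}\le r\lambda$ for $\lambda\ge0$, and \eqref{eq:D}. They give
\[
\ip{H\nu}{V}\ge-\eps|He^{-H/r}\nu|\ge-\eps\sqrt{r\ip{H\nu}{\nu}}\ge-C\eps\sqrt{rD}.
\]

Substituting in \eqref{eq:taylor} and applying Young's inequality, we obtain
\[
\ip{\nu}{\dot w}\le-\tfrac12D+C\eps^2(\delta+r)\le-c\,\delta^d+Cr^{d-1}(\delta+r).
\]
The right side is negative when $\delta\ge C_1r$, for a sufficiently large constant $C_1\ge C_0$. We have $\delta(0)\le C_1r$, and $x$ has bounded length. So \eqref{eq:delta} gives $\delta\le Cr$ for as long as $\delta\le1$, and hence for all time if $\eps$ is small. Finally, $|w|\le\delta+n\eps$.
\end{proof}

\subsection{Part (a): all initial points in the plane}
Let $n=2$. If $\mathcal N\neq\{0\}$, the problem is one-dimensional, so we keep the normalization above. Call a cone of symmetric $2\times2$ matrices \emph{admissible} if it is the convex cone generated by finitely many matrices $\ell\ell^\top$ with $|\ell|=1$. The set $Q$ in the next proof is of the kind used in \cite{DI}.

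\begin{lemma}\label{lem:cone}
For every admissible cone $\K$ there is $C$ with the following property. If $H(t)\succeq0$ is locally integrable, $|U|\le\eps$, $\dot w=-H(w+U)$ and $w(0)=0$, then
\[
|w(t)|\le C\eps\Big(1+\int_0^t\dist(H(\tau),\K)\,d\tau\Big).
\]
\end{lemma}
\begin{proof}
For each generator $\ell$, let $\ell^\perp$ be a unit vector orthogonal to it. From the closed disk of radius $R$ about the origin remove the caps $|\ip{z}{\ell^\perp}|>\sqrt{R^2-1}$, and call the remaining convex set $Q$. Take $R$ so large that distinct caps have disjoint closures. Then, for each $\ell$, the set $Q$ contains the rectangle
\[
|\ip z\ell|\le1,\qquad|\ip z{\ell^\perp}|\le\sqrt{R^2-1},
\]
because it contains the four vertices.

Let $\pi$ be the point of $\eps Q$ nearest to $w$, and let $\nu=w-\pi$. The two points $\pi+(\pm\eps-\ip\pi\ell)\ell$ lie in $\eps Q$. Hence $\ip\nu\ell\ip\pi\ell\ge\eps|\ip\nu\ell|$, and so $\ip\nu\ell\ip{\pi+U}\ell\ge0$. Thus $\ip{K\nu}{\pi+U}\ge0$ for all $K\in\K$, and
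\[
\tfrac12\tfrac d{dt}|\nu|^2=-\ip{H\nu}{\nu+\pi+U}\le(R+1)\,\eps\,|\nu|\dist(H,\K).
\]
Integration finishes the proof.
\end{proof}

The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:far}
Let $p$ be a convex polynomial on $\R^2$, normalized as above. There are an admissible cone $\K$ and constants $\Lambda,C$ with the following property. If $x$ is an unperturbed trajectory with $p(x(t))\ge\Lambda$ on $[0,t_1]$, and $\eta$ is measurable with $|\eta(t)|\le1$, then
\[
\int_0^{t_1}\dist(\bar H(t),\K)\,dt\le C,\qquad\text{where }\bar H(t)=\int_0^1\nabla^2p\big(x(t)+\theta\eta(t)\big)\,d\theta .
\]
\end{lemma}

Apply the two lemmas to \eqref{eq:w}, with $\eta=w+U$. They give $|w|\le C_0\eps$ for as long as $p(x(t))\ge\Lambda$ and $|w|+\eps\le1$, with $C_0$ independent of the initial point. For small $\eps$, continuity of $w$ shows that the second condition cannot fail first. From the time at which $x$ enters the bounded set $\{p\le\Lambda\}$, Lemma~\ref{lem:local} applies. This completes part (a).

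\subsection{Part (b)}
If $f>0$ is a $C^2$ function of $z$, then completing the square in the $y$ direction gives
\begin{equation}\label{eq:schur}
\nabla^2\big(f(z)y^2\big)\succeq y^2\Big(\nabla^2f-\frac{2\nabla f\nabla f^\top}{f}\Big)\oplus0 .
\end{equation}
For $f(s)=12+(s-1)^2$, the quantity $f''-2f'^2/f$ is nonnegative when $|s|\le1$, and is at least $-6$ everywhere. The Hessian of $2(s^2+y^2)^{d/2}$ is at least $2d(s^2+y^2)^{d/2-1}I$, which exceeds $8y^2I$ when $|s|\ge1$. So $\nabla^2p_d$ is positive definite away from the origin, and $p_d$ is strictly convex.

The unperturbed trajectory from the origin is constant. In Lemma~\ref{lem:avg} take $h=(0,\eps)$. Then $z=(s,0)$, where
\[
\dot s=2(1-s)\eps^2-2d\,s\,(s^2+\eps^2)^{d/2-1},\qquad s(0)=0 .
\]
Put $r=\eps^{2/(d-1)}\in[\eps,1]$ and $c=d^{-1}2^{-d/2-1}$. For $0\le s\le cr$, the first term is at least $\eps^2$, and the subtracted term is at most $2dc\,2^{d/2-1}r^{d-1}=\eps^2/2$. So $s$ reaches $cr$ in finite time.

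\subsection{Part (c)}
Let $q=x_1^6+x_2^8+x_3^{24}$. Then $\nabla^2(3q^3)\succeq q^2\operatorname{diag}(270x_1^4,\,504x_2^6,\,0)$. Suppose $x_1x_2\ne0$, and apply \eqref{eq:schur} with $f=x_1^{10}x_2^{10}$. For a vector $v$, put $\alpha_i=v_i/x_i$ for $i=1,2$. We obtain
\[
\ip{\nabla^2(fx_3^2)v}{v}\ge-fx_3^2\big(100(\alpha_1+\alpha_2)^2+10\alpha_1^2+10\alpha_2^2\big)\ge-210fx_3^2(\alpha_1^2+\alpha_2^2).
\]
Since $|x_1|\le q^{1/6}$, $|x_2|\le q^{1/8}$ and $|x_3|\le q^{1/24}$, both $x_1^4x_2^{10}x_3^2$ and $x_1^{10}x_2^2x_3^2$ are at most $q^2$. So the last expression is at least $-210q^2(x_1^4v_1^2+x_2^6v_2^2)$. Thus $\nabla^2p\succeq0$ on a dense set, and $p$ is convex.

In Lemma~\ref{lem:avg} take $h=(0,0,\eps)$ and $x_0=(\lambda^4,\lambda^3,0)$, with $\lambda$ large. Since $p$ is even in $x_3$, we can write $z=(\lambda^4\xi_1,\lambda^3\xi_2,0)$. Put $\nu=\lambda^{-2}$ and $\kappa=\eps^2\lambda^{-2}$. In the time variable $\tau=\lambda^{66}t$, the averaged equation becomes
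\[
\xi_1'=-\nu\,\partial_1P,\qquad\xi_2'=-\partial_2P,\qquad\xi(0)=(1,1),
\]
where $P=3(\xi_1^6+\xi_2^8+\kappa^{12})^3+\kappa\,\xi_1^{10}\xi_2^{10}$. The unperturbed trajectory is obtained by setting $\kappa=0$ and keeping $\nu$.

The value $\xi_2(1;\nu,\kappa)$ at $\tau=1$ is smooth near $(\nu,\kappa)=(0,0)$. At that point $\xi_1\equiv1$ and $\xi_2>0$, and $\eta=\partial_\kappa\xi_2$ solves
\[
\eta'=-(\partial_2^2P)\,\eta-10\xi_2^9,\qquad\eta(0)=0 .
\]
Hence $\eta(1)<0$. It follows that $|\xi_2(1;\nu,\kappa)-\xi_2(1;\nu,0)|\ge c\kappa$ for all small $\nu,\kappa>0$. Therefore
\[
S_p(\eps,\lambda^{-66})\ge c\lambda^3\kappa=c\,\eps^2\lambda
\]
for all large $\lambda$. Letting $\lambda\to\infty$ proves part (c). \qed

\section{Discussion}\label{sec:disc}
In every dimension $n\ge2$, a typical smooth potential with prescribed Hessian bounds is as sensitive as those bounds allow. Polynomials retain a H\"older estimate on bounded sets of initial points, and the estimate is global in the plane. Several questions remain.
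\begin{itemize}
\item \emph{A fixed initial point.} The almost extremal trajectories of Theorem~\ref{th:main} start far from the origin. We have not determined the generic growth of $S_\Phi(\eps,T;\{x_0\})$.
\item \emph{Individual polynomials.} Theorem~\ref{th:poly} gives the worst exponent in each degree. It does not decide which convex polynomials have bounded sensitivity.
\item \emph{Low degree.} The example in Theorem~\ref{th:poly}(c) has degree $72$. Is the estimate of part (a) global for convex quartics in every dimension?
\item \emph{Lipschitz potentials.} The two bounds in Theorem~\ref{th:pl} differ by a constant factor, and we do not know the exact constant.
\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lem:far}}\label{app}
All constants depend only on $p$, and $\Lambda$ is taken as large as needed. We write $\lesssim$ and $\asymp$ for inequalities up to such constants. Let $p^*$ be the homogeneous part of $p$ of degree $d$. It is convex and nonnegative, being a limit of rescalings of $p$.

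\subsection*{Case 1: $p^*$ is positive away from the origin}
Write $x=r(\cos\theta,\sin\theta)$. Let $\gamma(\theta)>0$ and $M(\theta)$ be the value and the Hessian of $p^*$ at $(\cos\theta,\sin\theta)$. In the time variable given by $d\tau=r^{d-2}dt$,
\[
\frac{dr}{d\tau}=-d\,\gamma(\theta)\,r+O(1),\qquad\frac{d\theta}{d\tau}=-\gamma'(\theta)+O(1/r),\qquad\bar H=r^{d-2}\big(M(\theta)+O(1/r)\big).
\]
The first equation shows that $\int d\tau/r\le C$.

At a critical point of $\gamma$, the matrix $M$ is diagonal in the polar frame, with entries $d(d-1)\gamma$ and $d\gamma+\gamma''$. If it is singular, then it has rank one and $\gamma''=-d\gamma\ne0$. Such critical points are isolated and finite in number. The remaining critical points form a compact set on which $M\succ0$.

Every positive definite matrix lies in the interior of some admissible cone. By compactness, we can choose one admissible cone $\K$ that contains the finitely many singular matrices and has the others in its interior. Then
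\[
\dist(M(\theta),\K)\lesssim|\gamma'(\theta)| .
\]
Indeed, near a singular critical point $\theta_0$ the left side is $O(|\theta-\theta_0|)$, and near any other critical point it vanishes. Elsewhere $|\gamma'|$ is bounded below.

It remains to bound $\int|\gamma'(\theta)|\,d\tau$. We may assume that $\gamma$ is not constant, so that it has finitely many critical points. Let $\Gamma$ be the piecewise linear periodic function that interpolates $\gamma$ at these points. Between them, $\Gamma'\gamma'\ge c|\gamma'|$. Hence
\[
\frac{d}{d\tau}\Gamma(\theta)\le-c|\gamma'(\theta)|+\frac Cr
\]
almost everywhere. Since $\Gamma$ is bounded, so is $\int|\gamma'(\theta)|\,d\tau$.

\subsection*{Case 2: $p^*$ vanishes on a line}
By convexity, $p^*$ is constant on all parallel lines. So there are orthonormal coordinates $(u,v)$ in which $p^*$ is a positive multiple of $v^d$. Let $m$ be the degree of $p(u,0)$. Then $m$ and $d$ are even, and $2\le m<d$. Convexity gives
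\[
0\le p(u,v)\le\tfrac12p(2u,0)+\tfrac12p(0,2v)\lesssim1+u^m+v^d .
\]
Scaling by $(\lambda^{1/m}u,\lambda^{1/d}v)$ shows that every monomial $u^iv^j$ of $p$ has $i/m+j/d\le1$.

Let $P$ consist of the terms with equality. It is convex, as a limit of rescalings of $p$. It has no term linear in $v$, because $m-m/d$ is not an integer. Since $P(u,\cdot)$ is a convex polynomial of degree $d$, it follows that $P_v$ has the sign of $v$, and that $P>0$ away from the origin. Put $\sigma=p(x)^{1/m}$. Then $u^m+v^d\asymp\sigma^m$ for large $\sigma$.

\emph{Two regions.} Choose $c_0>0$ so small that $P_{uu}>0$ and $uP_u>0$ when $u=\pm1$ and $v^d\le c_0$. Weighted homogeneity gives the following estimates for large $\sigma$.
\begin{itemize}
\item In region I, where $v^d\ge c_0u^m$, we have $p_v/v\asymp\sigma^{m-2m/d}$ and $|\bar H_{uv}|\lesssim\sigma^{m-1-m/d}\lesssim|p_v(x)|/\sigma$.
\item In region II, where $v^d\le c_0u^m$, we have $|u|\asymp\sigma$ and $p_u/u\asymp\bar H_{uu}\asymp\sigma^{m-2}$.
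\end{itemize}
On the common boundary,
\[
\frac d{dt}\ln\frac{v^d}{u^m}=-\frac{d\,p_v}v+\frac{m\,p_u}u<0,
\]
because $m<d$. So the trajectory can only pass from I to II. In I the coordinate $v$ is monotone. In II the signs of $u$ and $\dot u$ are fixed.

\emph{An integrable quantity.} The strictly increasing polynomial $p_v(u,\cdot)$ has a unique zero $v_*(u)$. This function is semialgebraic. So for large $|u|$, on each half-line, it is either constant or $C^1$ with nonvanishing derivative \cite{BCR}. In the first case its graph is invariant under the flow. In the second case, at a zero of $v-v_*(u)$ in region II, the time derivative of this difference is $-v_*'(u)\dot u$, which has a fixed nonzero sign.

In both cases $\dot v=-p_v$ changes sign at most once in II. Thus $v$ has a bounded number of intervals of monotonicity, and
\begin{equation}\label{eq:int}
\int_0^{t_1}\frac{|p_v(x)|}\sigma\,dt\lesssim\int_0^{t_1}\frac{|\dot v|\,dt}{(1+|v|)^{d/m}}\lesssim\int_\R\frac{dv}{(1+|v|)^{d/m}}<\infty .
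\end{equation}

\emph{The mixed derivative.} We claim that, for some $A>0$,
\begin{equation}\label{eq:mixed}
|\bar H_{uv}|\le C\,\frac{|p_v(x)|}{\sigma}+\min\{A\bar H_{uu},\ \bar H_{vv}/A\}.
\end{equation}
This is already known in region I, so let $x=(u,v)$ lie in region II.

Write $p=\sum_jb_j(u)v^j$, where $\deg b_j\le m-1$ for $j\ge1$. For large $|u|$ and $|u'-u|\le1$ we have $|b_j'(u')|\lesssim|b_j(u)|/|u|$. Hence
\[
|\bar H_{uv}|\lesssim|u|^{m-2}+|u|^{-1}\sum_{j\ge2}|b_j(u)|\,|v|^{j-1}.
\]
The polynomial $s\mapsto p_v(u,sv)-b_1(u)$ is monotone and vanishes at $0$. So its supremum norm on $[0,1]$ is $|p_v(x)-b_1(u)|$, and this bounds its coefficients $jb_j(u)v^{j-1}$ up to a constant. Therefore $|\bar H_{uv}|\lesssim|p_v(x)|/\sigma+\sigma^{m-2}$. This gives the first bound in \eqref{eq:mixed}, and fixes $A$.

For the second bound, we use that every polynomial $f(u,v)$ satisfies
\begin{equation}\label{eq:curve}
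|uf_u|\le C\big(|f|+|vf_v|\big)\qquad\text{for all large }|u|\text{ and all }v .
\end{equation}
If this failed, semialgebraic curve selection \cite{BCR} would give a semialgebraic curve $v=v(u)$, with $u\to\infty$ or $u\to-\infty$, on which $|uf_u|>k(u)(|f|+|vf_v|)$ and $k(u)\to\infty$. By Puiseux expansion, every semialgebraic function $\phi$ of one variable satisfies $|u\phi'(u)|\le C_\phi|\phi(u)|$ for large $|u|$. Applying this to $v(u)$ and to $f(u,v(u))$, and using the chain rule, gives a contradiction.

Let $Z=\int_0^1|p_{uv}(x+\theta\eta)|\,d\theta$. Since $p_{vv}\ge0$, on the segment from $x$ to $x+\eta$ we have $|p_v|\le|p_v(x)|+\bar H_{vv}+Z$. Averaging \eqref{eq:curve} with $f=p_v$ over this segment gives
\[
\sigma Z\lesssim|p_v(x)|+Z+(1+|v|)\bar H_{vv}.
\]
For large $\sigma$, the term $Z$ on the right can be absorbed, and $(1+|v|)/\sigma\lesssim\sigma^{m/d-1}$ is as small as we wish. This proves \eqref{eq:mixed}.

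\emph{Conclusion.} Let $\K$ be the admissible cone associated with the directions $(1,0)$, $(0,1)$ and $(1,\pm A)$. It contains every symmetric matrix $K$ with $|K_{uv}|\le\min\{AK_{uu},K_{vv}/A\}$. Indeed, for the appropriate sign, subtracting $\frac{|K_{uv}|}A(1,\pm A)^\top(1,\pm A)$ leaves a nonnegative diagonal matrix. So \eqref{eq:mixed} gives $\dist(\bar H,\K)\lesssim|p_v(x)|/\sigma$, and the lemma follows from \eqref{eq:int}. \qed

\end{document}
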